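# Deciding the Existence of Emptiness Certificates for Timed Büchi Automata with Diagonal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emptiness of a timed Büchi automaton can be certified by a finite set of numbered zones in which every successor zone is covered by a single member. These certificates are complete for diagonal-free automata. With diagonal constraints they remain sound, but an empty automaton may have none. We show that deciding whether a certificate exists is PSPACE-complete. The key is a cut-off: if there is any certificate, then classical extrapolation with one explicit exponential constant finds one. Exponential constants can be necessary. The same technique decides whether a given automaton has a finite zone abstraction without spurious paths. Finally, we show that octahedra with small constants give such an abstraction for every automaton, so that certificates made of octahedra are complete.

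## 1 Introduction

A certifier lets the user of a model checker trust a result without trusting the tool. Wimmer, Herbreteau and van de Pol [18] designed such a certifier for the emptiness of timed Büchi automata (TBA). It reads a list of zones with topological numbers and checks that each successor zone is included in a listed zone with a suitable number. It never asks where the zones came from. They may be the result of extrapolation, of merging, or of a method tailored to one model.

This freedom raises a question about the format itself: *for which automata is there a certificate that passes the check?* For diagonal-free automata, the setting of [18], the answer is all empty ones. The check is just as sound when guards contain diagonal constraints $x-y\prec c$, but the completeness argument needs a sound finite abstraction of zones. Bouyer [4,5] found an automaton that has none.

Her example shows that certificates can fail to exist. It does not say what happens for a given model. One can try larger and larger extrapolation constants, and every individual spurious path disappears at some point. Yet new ones may keep appearing, and it is not clear when to give up. We show that there is a computable point at which to do so, and that past this point no other choice of zones can succeed either. We then show how to enlarge the format so that a certificate always exists.

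### 1.1 Related Work

*Diagonal constraints.* The known ways around Bouyer's example change the automaton or the covering test; see [6] for a survey. Diagonals can be removed at exponential cost [3], or removed on demand when a spurious path is found [7]. Zones can be split along the diagonals [2]. Inclusion can be replaced by a simulation test [11,12], and the tests proposed there are NP-hard. These methods decide properties of the automaton. They do not decide whether zones with plain inclusion would have sufficed, and to our knowledge that problem has not been studied.

*Certification and invariants.* The format of [18] extends the unreachability certificates of Wimmer and von Mutius [19]. Whether a given abstract domain contains a suitable invariant is known as the Monniaux problem. It is undecidable for affine programs with semilinear sets [10] and for linear programs with convex polyhedra [16]. For a fixed linear template it reduces to linear arithmetic, but a certificate may have any number of zones. Raising a bound on the constants step by step, as Jhala and McMillan do for predicates [14], gives only a semi-decision procedure.

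*Contributions.* Consider automata with resets to zero, diagonal constraints, $n$ clocks, states $Q$, and constants bounded by $M$.

- We prove that a certificate exists if and only if extrapolation with an explicit constant $K_0=|Q|^n(2M)^{O(n^5)}$ yields one (Theorem 2). Exponential constants are unavoidable (Proposition 4).
- We give a similar cut-off for the existence of a finite zone abstraction without spurious paths (Theorem 3).
- We show that both existence problems are PSPACE-complete. With constants in binary, they are hard even for four-clock automata that are known to be empty (Theorem 4).
- We show that octahedra with constants up to $6(n+1)M+1$ give a finite convex abstraction without spurious paths, with no splitting. Hence every empty TBA has a certificate made of octahedra (Theorem 5).

The appendix contains the proofs that are not given in the text.

## 2 Timed Automata and Certificates

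In this section, we fix the model and the certificate format, and give an empty automaton that cannot be certified.

### 2.1 Timed Automata with Diagonal Constraints

Let $X$ be a set of $n\ge1$ clocks and let $X_0=X\cup\{x_0\}$. A *valuation* is a map $v:X_0\to\mathbb R_{\ge0}$ with $v(x_0)=0$. An *atom* is a constraint $x-y\prec c$ with distinct $x,y\in X_0$, ${\prec}\in\{<,\le\}$ and $c\in\mathbb Z$. It is *diagonal* if $x,y\in X$, and *$K$-bounded* if $|c|\le K$. A *zone* is a set of valuations defined by finitely many atoms. It is $K$-bounded if $K$-bounded atoms suffice.

A TBA $A=(Q,q_0,F,T,X)$ has transitions $t=(q,g,R,q')$, where the guard $g$ is a conjunction of atoms and $R\subseteq X$. We omit state invariants, since they can be moved into the guards. Let $M\ge1$ be such that all guards are $M$-bounded.

We write $v\to_{\delta,t}u$ if $\delta\ge0$, the valuation $v+\delta$ satisfies $g$, and $u$ is $v+\delta$ with the clocks in $R$ set to zero. Let $\mathrm{Post}_t(W)$ be the set of all such $u$ with $v\in W$. It is a zone if $W$ is. A sequence of transitions is *feasible* if some run from $(q_0,\mathbf 0)$ follows it. The automaton is *empty* if no such run visits $F$ infinitely often. Under the assumption of [18] that all runs are non-Zeno, this is the usual notion. We do not impose that assumption.

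Two valuations *agree on* $B\subseteq X_0$ if they give the same value to $x-y$ for all $x,y\in B$. They are *equivalent*, written $v\simeq v'$, if they satisfy the same $M$-bounded atoms. The equivalence classes are the *regions*. We use three standard facts [1,2,9].

- **(F1)** A system of difference constraints is unsatisfiable iff its constraint graph has a *negative* simple cycle, that is, one of weight below zero, or of weight zero with a strict edge.
- **(F2)** Let $P$ be a non-empty zone. If $v$ satisfies all atoms over $B$ that are valid on $P$, then some $u\in P$ agrees with $v$ on $B$.
- **(F3)** If $v\simeq v'$ and $v\to_{\delta,t}u$, then $v'\to_{\delta',t}u'$ for some $\delta'$ and some $u'\simeq u$.

### 2.2 Zone Graphs and Abstractions

A *finite zone abstraction* $\beta$ maps each pair $(q,Z)$ to a zone $\beta(q,Z)\supseteq Z$ and has finite range. Its graph has the initial node $(q_0,\beta(q_0,\{\mathbf 0\}))$. It has an edge labelled $t=(q,g,R,q')$ from $(q,Z)$ to $(q',\beta(q',\mathrm{Post}_t(Z)))$ whenever $\mathrm{Post}_t(Z)\neq\emptyset$. We keep only the reachable nodes, and paths start at the initial node unless stated otherwise. A node is *accepting* if its state is in $F$, and a cycle is accepting if it contains such a node.

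The graph is *sound* if the label of every finite path is feasible. Borrowing Bouyer's word, we call $A$ *tameable* if some finite zone abstraction has a sound graph.

The classical extrapolation $\alpha_K(Z)$ is the set of valuations that satisfy all $K$-bounded atoms valid on $Z$. We write $G_K$ for its graph, which has at most $|Q|(4K+3)^{n(n+1)}$ nodes. If $A$ is diagonal-free, then $G_M$ is sound [5].

### 2.3 Certificates

The following conditions are those checked by Algorithm 1 of [18].

**Definition 1.** A *certificate* for $A$ is a finite set $C$ of triples $(q,Z,i)$, where $Z$ is a non-empty zone and $i$ an integer, such that:

1. Some $(q_0,Z,i)\in C$ has $\mathbf 0\in Z$.
2. For all $(q,Z,i)\in C$ and $t=(q,g,R,q')$ with $\mathrm{Post}_t(Z)\ne\emptyset$, there is $(q',Z',j)\in C$ with $\mathrm{Post}_t(Z)\subseteq Z'$ and $j\le i$, where $j<i$ if $q\in F$.

It is *$K$-bounded* if all its zones are. An *unreachability certificate* is defined in the same way, but has no numbers and contains no state from $F$.

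Every run is covered by a sequence of triples whose numbers never increase, and decrease after each visit to $F$. So a certificate proves emptiness, whatever the shape of the guards. Once the constants are bounded, there is a best candidate.

**Proposition 1.** *$A$ has a $K$-bounded certificate iff $G_K$ has no accepting cycle, and a $K$-bounded unreachability certificate iff $G_K$ has no accepting node. It is tameable iff $G_K$ is sound for some $K$.*

Our running example $A_0$ is a variation on Bouyer's automaton. It has clocks $x_1,x_2,y_1,y_2$, and $q_0$ is its only accepting state.

| | from | to | guard | reset |
|---|---|---|---|---|
| $e_1$ | $q_0$ | $q_1$ | $x_1\le1$ | $x_2,y_2$ |
| $e_2$ | $q_1$ | $q_2$ | $x_1=1$ | $x_1$ |
| $e_3$ | $q_2$ | $q_1$ | $x_2=1$ | $x_2$ |
| $e_4$ | $q_1$ | $q_0$ | $x_1=0\wedge y_1-y_2=1$ | all clocks |

After $e_1(e_2e_3)^k$ the exact zone is
$$W_k=\{(x_1,x_2,y_1,y_2)=(\delta,0,k+\delta,k)\mid 0\le\delta\le1\}.$$
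Transition $e_4$ needs both $\delta=0$ and $\delta=1$. It is never taken, so $A_0$ is empty.

Now let $k>K$ and $v=(0,0,k+1,k)$. This valuation agrees on $\{x_0,x_1,x_2\}$ with the point $\delta=0$ of $W_k$, and on $\{y_1,y_2\}$ with the point $\delta=1$. No $K$-bounded atom $y_i-x_j\prec c$ is valid on $W_k$, and $v$ satisfies every $K$-bounded atom $x_j-y_i\prec c$. Hence $v\in\alpha_K(W_k)$. Since $v$ enables $e_4$, the graph $G_K$ has the accepting cycle $e_1(e_2e_3)^ke_4$. With Proposition 1 we obtain:

**Proposition 2 (after Bouyer).** *$A_0$ is empty, has no certificate, and is not tameable.*

## 3 A Cut-off for Certificates

In this section, we show that one extrapolation constant is as good as all larger ones. We first classify zones into few types, then state a pumping theorem, and finally apply it to certificates.

### 3.1 Types of Zones

The *type* of a zone is the set of regions that it meets. By (F3), the type of $Z$ determines the type of $\mathrm{Post}_t(Z)$, and does so monotonically. There are doubly exponentially many sets of regions, but few of them are types. Put
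$$d=n(n+1),\qquad \mu=2^d\bigl(2(n+1)M+1\bigr),\qquad \Theta=(6\mu+3)^d .$$

**Proposition 3.** *There are at most $\Theta$ types.*

With one additional clock there are at most $\rho=(4M+3)^{(n+1)(n+2)/2}$ regions. We define
$$N=|Q|\cdot\Theta\cdot(4^n\rho)^n,\qquad K_0=(M+1)(N+4)^n .$$
Thus $K_0=|Q|^n(2M)^{O(n^5)}$ has polynomially many bits.

### 3.2 Pumping Abstract Paths

In $A_0$, extrapolation forgets a relation between two groups of clocks once the gap between the groups exceeds $K$. A loop can make this gap as large as we like. The next theorem rests on the fact that, for the constant $K_0$, every loss of precision can be reproduced in this way.

**Theorem 1.** *Let $w$ label a finite path of $G_{K_0}$. For every $K$, the graph $G_K$ has a path that ends in the same state of $A$ and whose label contains $w$ as a subsequence.*

There are two difficulties. First, $w$ need not be feasible, so there is no run to pump. A gap may grow during a part of the path that is only enabled by an earlier loss of precision. Second, different gaps are witnessed by different valuations, and repeating a loop for one of them must not destroy the witnesses of the others.

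For the first difficulty, we cut each valuation into blocks at its large gaps. Extrapolation is exact inside a block, so a growing gap can be followed backwards through all extrapolation steps. We call the resulting sequence of valuations a *thread*. For the second, we show that threads are nested: an older gap cannot grow while a younger one is being followed. At most $n$ threads are active at any time. Their regions and the type of the zone carry enough information to repeat a loop safely.

The nested loops are in the spirit of limitedness arguments for distance automata [13]. We measure growth with an auxiliary clock, adapting a device used for non-Zenoness [17].

### 3.3 Application to Certificates

**Theorem 2.** *The following are equivalent:*

1. *$A$ has a certificate.*
2. *$G_{K_0}$ has no accepting cycle.*
3. *$A$ has a $K_0$-bounded certificate.*

*Likewise, $A$ has an unreachability certificate iff $G_{K_0}$ has no accepting node.*

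For diagonal-free automata the constant $M$ suffices. With diagonals, an exponential bound cannot be avoided.

**Proposition 4.** *For each $m\ge1$ there is a TBA with four states, $m+4$ transitions, $2m+4$ clocks and $M=1$ that has a certificate, but no $K$-bounded certificate with $K<2^m$.*

## 4 Deciding Certifiability and Tameability

A certificate may contain spurious paths, as long as they do not form an accepting cycle. Tameability asks for no spurious path at all. It also has a cut-off, because types form a small deterministic automaton that recognizes the infeasible sequences. Let $K_1$ be defined like $K_0$, with $|Q|\,\Theta$ in place of $|Q|$.

**Theorem 3.** *$A$ is tameable iff $G_{K_1}$ is sound.*

Both graphs can be explored on the fly, which gives the upper bounds below.

**Theorem 4.** *With constants in binary, it is PSPACE-complete to decide whether a TBA has a certificate, and also whether it is tameable. Hardness holds for empty automata with four clocks and a single transition with a diagonal guard. For a fixed number of clocks and constants in unary, both problems can be solved in polynomial time.*

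## 5 Restoring Completeness with Octahedra

The fact that $A_0$ loses is $x_1-x_2=y_1-y_2$. It is convex and has no large constant, but zones can express it only indirectly, through large constants. We show that recording such facts directly is enough for every automaton.

An *octahedral atom* is a constraint $\sum_{x\in X}\varepsilon_xx\prec c$ with $\varepsilon_x\in\{-1,0,1\}$ and $c\in\mathbb Z$. An *octahedron* is a set of valuations defined by finitely many such atoms. Up to strict inequalities, this is the domain of Clarisó and Cortadella [8]. Put
$$E=6(n+1)M+1 .$$
Let $\alpha_{\rm oct}(W)$ be the set of valuations that satisfy all octahedral atoms with $|c|\le E$ that are valid on $W$. This operator has finite range. Its graph $G_{\rm oct}$ is defined as in Section 2.2.

**Theorem 5.** *For every TBA, $G_{\rm oct}$ is sound. Consequently, a TBA is empty iff it has a certificate in the sense of Definition 1 with octahedra in place of zones. Constants of absolute value at most $E$ suffice.*

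An infeasible sequence yields a negative cycle in the constraints on its time stamps. The partial sums of this cycle are octahedral atoms, each of which implies the next along the corresponding transition. This is the usual construction of interpolants from a linear refutation [15]. The new point is that the constants can be bounded independently of the length of the sequence.

The check remains local. Each atom of $Z'$ in an inclusion $\mathrm{Post}_t(Z)\subseteq Z'$ gives one linear feasibility problem in $v$ and $\delta$. So these certificates can be checked in time polynomial in the size of the certificate and the automaton. Note, however, that we have only an exponential bound on the number of atoms in one octahedron.

## 6 Conclusion

We have determined when a TBA with diagonal constraints has a zone certificate: exactly when one explicit extrapolation produces it. The existence of certificates and of sound finite zone abstractions are both PSPACE-complete. Where zones fail, the cause is neither finiteness nor convexity, since octahedra always succeed.

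Several questions remain. First, $K_0$ is far too large for direct use, and we do not know whether its dependence on $|Q|$ can be made linear. Second, the proof of Theorem 5 extracts from each spurious path a few octahedral atoms that refute it. Adding only these would give a terminating refinement loop, whose practical value we have not tested. Finally, it would be useful to extend the verified certifier of [18] to diagonal guards and octahedra.

## Appendix

For a fixed sequence $t_1\dots t_m$, let $g_j$ and $R_j$ be the guard and reset of $t_j$. *Step* $j$ leads from *position* $j-1$ to position $j$. Let $r_j(x)$ be the last step up to $j$ that resets $x\in X$, or $0$ if there is none. Put $r_j(x_0)=j$.

### A. Proofs of Propositions 1 and 3

*Proof of Proposition 1.* A $K$-bounded zone that contains $P$ also contains $\alpha_K(P)$. Let $C$ be a $K$-bounded certificate. By induction, every path $(p_j,Z_j)_j$ of $G_K$ is covered by triples $(p_j,Y_j,i_j)\in C$ with $Z_j\subseteq Y_j$ and $i_{j+1}\le i_j$, where the inequality is strict if $p_j\in F$. Since $C$ is finite, there is no accepting cycle.

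Conversely, if there is no accepting cycle, number each node of $G_K$ by the number of accepting nodes reachable from it, as in [18]. This is a certificate. The claim on unreachability follows by ignoring the numbers.

The range of a finite zone abstraction $\beta$ is $K$-bounded for some $K$. The same induction shows that every label of a path of $G_K$ labels a path in the graph of $\beta$. So $G_K$ is sound if that graph is. Conversely, $\alpha_K$ is itself a finite zone abstraction. ∎

Taking $\beta=\alpha_{K'}$ shows that path labels of $G_K$ are path labels of $G_{K'}$ whenever $K'\le K$.

*Proof of Proposition 3.* A zone is defined by at most one atom for each of the $d$ ordered pairs. Fix for each pair whether the atom is absent, strict or weak. There are $3^d$ choices, and the zone is then given by a vector $c\in\mathbb Z^d$.

A region is defined by $M$-bounded atoms, among them those for non-negativity. By (F1), whether it meets the zone depends only on the signs of the weights of simple cycles in the joint constraint graph. Each weight is a sum of distinct coordinates of $c$ plus an integer of absolute value at most $(n+1)M$. There are $\mu$ such affine forms.

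Let $f(\mu,d)$ be the maximal number of sign vectors of $\mu$ affine forms on $\mathbb R^d$. A new form splits only cells that meet its zero hyperplane, each into at most three parts. So $f(\mu,d)\le f(\mu-1,d)+2f(\mu-1,d-1)$, which gives the standard bound $f(\mu,d)\le(2\mu+1)^d$. Hence there are at most $3^d(2\mu+1)^d=\Theta$ types. ∎

### B. Proof of Theorem 1

Fix $K$ throughout.

#### B.1 Gaps and Blocks

Define
$$D_s=(M+1)(N+4)^{n-s}-1,\qquad L_s=(N+3)(D_s+1)\qquad(1\le s\le n).$$
Then $D_s=M+\sum_{s'>s}L_{s'}$, every $L_s$ exceeds $M$, and $\sum_sL_s<K_0$.

For a non-empty $S\subseteq X$ put
$$\mathrm{hi}_S(v)=\min_{x\in S}v(x),\qquad \mathrm{lo}_S(v)=\max_{y\in X_0\setminus S}v(y),\qquad \mathrm{gap}_S(v)=\mathrm{hi}_S(v)-\mathrm{lo}_S(v).$$
The sets with a positive gap in $v$ are the sets $\{x\mid v(x)\ge\lambda\}$, where $\lambda$ is a positive value of $v$. Their gaps are the differences of consecutive values.

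We call $S$ *wide in $v$* if $\mathrm{gap}_S(v)>L_{|S|}$. Sorting $X_0$ by $v$ and cutting at the gaps of wide sets divides $X_0$ into the *blocks* of $v$. Values in one block differ by less than $K_0$. Values in different blocks differ by more than $M$.

An atom $x-y\prec c$ *crosses* $S$ if $x\in S$ and $y\notin S$. A guard crosses $S$ if one of its atoms does. Delays do not decrease gaps, so:

> **(G)** If $v\to_{\delta,t}u$ and $\mathrm{gap}_S(v)>M$, then the guard of $t$ does not cross $S$.

We call $S$ *free* in a non-empty zone $Y$ if no atom crossing $S$ is valid on $Y$. Equivalently, $Y$ is closed under adding the same positive amount to all clocks of $S$. A set that is free in $Y$ is free in every larger zone.

**Lemma 1.** *Let $P$ be a non-empty zone and $v\in\alpha_{K_0}(P)$.*

1. *For each block $B$ of $v$, some $u\in P$ agrees with $v$ on $B$.*
2. *Let $P'$ be a zone whose type includes that of $P$, and let all sets wide in $v$ be free in $\alpha_K(P')$. Then some $v'\in\alpha_K(P')$ satisfies $v'\simeq v$. Given one block $B$, a valuation $u$ as in (1), and $u'\in P'$ with $u'\simeq u$, we can choose $v'$ to agree with $u'$ on $B$.*

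*Proof.* (1) Let $x-y\prec c$ be an atom over $B$ that is valid on $P$. If $|c|\le K_0$, then $v$ satisfies it by the definition of $\alpha_{K_0}$. If $c>K_0$, then $v$ satisfies it because $x$ and $y$ share a block. If $c<-K_0$, then $x-y\le-K_0$ is valid on $P$ and hence true in $v$, which is impossible within a block. Now apply (F2).

(2) Let $B_0,B_1,\dots$ be the blocks in increasing order, so $x_0\in B_0$. For each $k$, take $u_k\in P$ that agrees with $v$ on $B_k$, and $u'_k\in P'$ with $u'_k\simeq u_k$. For the given block, use the given valuations. Set $v'(x)=u'_k(x)+k\lambda$ for $x\in B_k$. For large $\lambda$ we have $v'\simeq v$.

Consider one of the finitely many $K$-bounded atoms $x-y\prec c$ valid on $P'$. If $x$ and $y$ share a block $B_k$, it holds in $v'$ because it holds in $u'_k$. If $x$ is in a lower block than $y$, it holds for large $\lambda$. The remaining case cannot occur, as the atom would cross a set that is wide in $v$ and hence free in $\alpha_K(P')$. So $v'\in\alpha_K(P')$. ∎

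#### B.2 Threads

Fix a path $(p_0,Z_0),\dots,(p_m,Z_m)$ of $G_{K_0}$ with label $w=t_1\dots t_m$. Put $P_j=\mathrm{Post}_{t_j}(Z_{j-1})$. Thus $Z_0=\{\mathbf 0\}$ and $Z_j=\alpha_{K_0}(P_j)$.

If $r_j(x)\le r_j(y)$, then $x\ge y$ is valid on $Z_j$. This follows by induction, since extrapolation preserves atoms with constant zero. Call the non-empty sets $\{x\in X\mid r_j(x)\le i\}$ the *cuts* at $j$. They form a chain, and we obtain two facts.

- **(O1)** For each $j$ and $S$ there are $x\in S$ and $y\in X_0\setminus S$ with $\mathrm{hi}_S(v)=v(x)$ and $\mathrm{lo}_S(v)=v(y)$ for all $v\in Z_j$. We call them the *ends* of $S$ at $j$.
- **(O2)** A set with a positive gap in some valuation of $Z_j$ is a cut at $j$.

We now define the families $\Phi_j$ of sets that will have to be free on the new path. Let $\Phi_0=\emptyset$. A non-empty set is *inherited* at step $j$ if it equals $S^-\setminus R_j$ for some $S^-\in\Phi_{j-1}\cup\{X\}$ that $g_j$ does not cross. Let $\Phi_j$ consist of the sets inherited at $j$ and the sets that are wide in some valuation of $Z_j$. By induction, all members of $\Phi_j$ are cuts at $j$.

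For each step $b$ and each $S\in\Phi_b$ that is not inherited at $b$, we construct one *thread*, with *set* $S$ and *last step* $b$. Let $s=|S|$. By (O1) and $L_s\le K_0$, the set $S$ is wide in some $u_b\in P_b$.

We proceed backwards from $j=b$. Suppose that $u_j\in P_j$, that $\mathrm{gap}_S(u_j)>M$, and that $S$ is not inherited at $j$. The gap is positive, so $R_j\cap S=\emptyset$. Choose $v_{j-1}\in Z_{j-1}$ and $\delta_j$ with $v_{j-1}\to_{\delta_j,t_j}u_j$.

- If $\mathrm{gap}_S(v_{j-1})\le M$, put $a=j$ and stop. This happens at $j=1$ at the latest.
- Otherwise $g_j$ does not cross $S$, by (G). Since $S$ is not inherited at $j$, we have $S\notin\Phi_{j-1}$. So $S$ is neither inherited at $j-1$ nor wide in $v_{j-1}$, and its ends at $j-1$ lie in one block of $v_{j-1}$. By Lemma 1, choose $u_{j-1}\in P_{j-1}$ that agrees with $v_{j-1}$ on this block. By (O1), the two have the same gap at $S$, and we continue.

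The thread is *active* at the positions $a,\dots,b-1$. At these positions $S$ is a cut and $S\notin\Phi_j$. Write $\gamma_j=\mathrm{gap}_S(u_j)$ for $a\le j\le b$.

**Lemma 2.** *We have $\gamma_a\le M+D_s$, and $\gamma_{j-1}\le\gamma_j\le\gamma_{j-1}+D_s$ for $a<j\le b$.*

*Proof.* Let $a\le j\le b$ and $v=v_{j-1}$. If $X\setminus(S\cup R_j)$ is non-empty, let $y$ be a member with the largest value in $v$. Then $\gamma_j=\mathrm{hi}_S(v)-v(y)$. Otherwise let $y=x_0$. Then $S=X\setminus R_j$ and $\gamma_j=\mathrm{hi}_S(v)+\delta_j$. As $S$ is not inherited, $g_j$ crosses $X$, which forces $\delta_j\le M$. In both cases $\Delta=\mathrm{hi}_S(v)-v(y)$ is non-negative and
$$\mathrm{gap}_S(v)\le\Delta\le\gamma_j\le\Delta+M .$$

The number $\Delta$ is the sum of the gaps of the sets $S_\lambda=\{x\mid v(x)\ge\lambda\}$, over the values $\lambda$ of $v$ with $v(y)<\lambda\le\mathrm{hi}_S(v)$. Each of them satisfies $S\subseteq S_\lambda\subseteq S\cup R_j$. If one were wide in $v$, it would belong to $\Phi_{j-1}$, and $S=S_\lambda\setminus R_j$ would be inherited by (G). So none is wide. Those different from $S$ have distinct sizes above $s$. Therefore $\gamma_j\le\max(\mathrm{gap}_S(v),0)+D_s$, and both claims follow. ∎

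In particular $a<b$, because $\gamma_b>L_s>M+D_s$.

Put $\kappa_a=\gamma_a$. A step $j$ with $a<j<b$ is a *tick* of the thread if $\gamma_j\ge\kappa_{j-1}+1$. At a tick let $\kappa_j=\gamma_j$, and otherwise let $\kappa_j=\kappa_{j-1}$. Thus $0\le\gamma_j-\kappa_j<1$. If there are $k$ ticks, Lemma 2 gives
$$L_s<\gamma_b\le M+D_s+(k+1)(D_s+1)<(k+3)(D_s+1).$$
Hence **every thread has more than $N$ ticks**.

At each active position we extend $u_j$ and $v_j$ to valuations $\hat u_j$ and $\hat v_j$ of one more clock $z$. In each of them, $z$ has the value $\mathrm{hi}_S-\kappa_j$, which lies between the values of the two ends of $S$. The functions hi, lo and gap continue to ignore $z$.

**Lemma 3.** *The sets of two distinct threads that are active at the same position are distinct and comparable. If threads with sets $S\subsetneq S'$ are both active at $j-1$, then $j$ is neither a tick nor the last step of the thread with set $S$.*

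*Proof.* The sets are cuts, so they are comparable. Suppose both equal $S$, with last steps $b<b'$. Then the second thread is active at $b$, so $S\notin\Phi_b$. This contradicts the definition of the first.

For the second claim, $S'$ is a cut at $j-1$. So in every valuation of $Z_{j-1}$, the maximum $\mathrm{lo}_S$ is attained at a clock of $S'\setminus S$. No clock of $S'$ is reset at step $j$. Hence $\gamma_j=\gamma_{j-1}$ in the thread with set $S$. As $\gamma_{j-1}<\kappa_{j-1}+1$ and $\gamma_{j-1}\le L_{|S|}$, step $j$ is neither a tick nor the last step. ∎

The *colour* of position $j$ consists of $p_j$, the type of $Z_j$, the family $\Phi_j$, and the pairs $(S,\text{region of }\hat v_j)$ of the threads active at $j$. For each size there is at most one member of $\Phi_j$ and at most one active thread. So there are at most $|Q|\,\Theta\,(2^n\cdot2^n\rho)^n=N$ colours.

For each thread $\theta$, we can therefore fix two ticks $\ell_\theta<\ell'_\theta$ such that the positions $\ell_\theta$ and $\ell'_\theta$ have the same colour. We write $b_\theta$ for its last step.

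#### B.3 Replaying the Path

A *copy* of position $j$ consists of:

- a node $(p_j,Y)$ of $G_K$ such that the type of $Y$ includes that of $Z_j$, and all members of $\Phi_j$ are free in $Y$;
- for each thread active at $j$, with set $S$, an extended valuation $\hat v'_S\simeq\hat v_j$ whose restriction to $X_0$ lies in $Y$.

The *credit* of that thread in the copy is $\mathrm{hi}_S(\hat v'_S)-\hat v'_S(z)$. It is non-negative, by equivalence. Positions of the same colour have the same copies.

**Lemma 4.** *Take a copy of $j-1$ in which every thread with last step $j$ has credit above $K$. Then its node has a $t_j$-successor in $G_K$, and this successor extends to a copy of $j$. Each thread active at both positions loses no credit, and gains at least $1$ if $j$ is one of its ticks.*

*Proof.* Let $P'=\mathrm{Post}_{t_j}(Y)$ and $Y'=\alpha_K(P')$. By (F3), the type of $P'$ includes that of $P_j$. In particular $P'\ne\emptyset$.

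Consider a thread active at $j-1$. Apply the delay $\delta_j$ and the transition $t_j$ to $\hat v_{j-1}$, without resetting $z$. The result $\hat u$ extends $u_j$, and in it
$$z-\mathrm{lo}_S=\gamma_j-\kappa_{j-1}\ge0 .$$
By (F3) for the extended set of clocks, $\hat v'_S$ has a successor $\hat u'\simeq\hat u$, whose restriction $u'$ lies in $P'$. No clock of $S$ is reset, so $\mathrm{hi}_S-z$ in $\hat u'$ equals the old credit. By equivalence, $z\ge\mathrm{lo}_S$ holds in $\hat u'$. At a tick, $z\ge\mathrm{lo}_S+1$ holds as well, since $M\ge1$.

*Free sets.* Let $S\in\Phi_j$. Suppose first that $S$ is not inherited. Then it has a thread with last step $j$, and $\mathrm{gap}_S(u')$ is at least the credit, which exceeds $K$. No $K$-bounded atom crossing $S$ is valid on $P'$, so $S$ is free in $Y'$.

Suppose now that $S$ is inherited from $S^-$. Take any step from a valuation of $Y$ to one of $P'$, and any $\lambda>0$. If $S^-=X$, add $\lambda$ to the delay. Otherwise add $\lambda$ to the clocks of $S^-$ in the source, which then stays in $Y$. The guard still holds, and the target changes by adding $\lambda$ to the clocks of $S$. So $S$ is free in $P'$, and hence in $Y'$.

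*Types.* Every set that is wide in a valuation of $Z_j$ belongs to $\Phi_j$. By Lemma 1, the type of $Y'$ includes that of $Z_j$.

*Threads.* Consider a thread active at $j$, and let $x\in S$ and $y\notin S$ be its ends at $j$. Note that assigning $z:=y$ in two equivalent valuations preserves equivalence. If the thread starts at $j$, take any $v'\in Y'$ with $v'\simeq v_j$ and extend it by $z:=y$.

Otherwise we have $\hat u'\simeq\hat u$ from above. If $j$ is a tick, assign $z:=y$ in both. This raises $\mathrm{hi}_S-z$ in $\hat u'$ by at least $1$. In either case we now have $\hat u=\hat u_j$.

Let $B$ be the block of $v_j$ that contains $x$ and $y$. Lemma 1 gives $v'\in Y'$ with $v'\simeq v_j$ that agrees with $u'$ on $B$. Extend it to $\hat v'$ so that it agrees with $\hat u'$ on $B\cup\{z\}$. Since $\hat u_j$ and $\hat v_j$ agree on this set, $\hat v'$ and $\hat v_j$ satisfy the same $M$-bounded atoms over it. In both, $z$ lies between $y$ and $x$. So $z$ is more than $M$ away from each member of $X_0\setminus B$, and on the same side in both. Thus $\hat v'\simeq\hat v_j$. The new credit is $\hat v'(x)-\hat v'(z)=\hat u'(x)-\hat u'(z)$, as required. ∎

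**Lemma 5.** *Let $0\le i\le j\le m$. Take a copy of $i$ in which every thread $\theta$ with $\ell_\theta<i<b_\theta\le j$ has credit above $K$. Then $G_K$ has a path from this copy to a copy of $j$ whose label contains $t_{i+1}\dots t_j$ as a subsequence. The credit of each thread active at all of $i,\dots,j$ increases by at least the number of its ticks among the steps $i+1,\dots,j$.*

*Proof.* We use induction on $j-i$. The case $i=j$ is trivial, so let $i<j$.

Suppose that $i=\ell_\theta$ for a thread $\theta$ with $b_\theta\le j$. Since $i$ is a tick of $\theta$, Lemma 3 shows that every other thread active at $i-1$ has a smaller set. By the same lemma, such a thread neither ticks nor ends at any of the steps $i,\dots,b_\theta$. It follows that $\theta$ is unique, and that no thread $\eta$ has $\ell_\eta<i<b_\eta\le\ell'_\theta$.

So the induction hypothesis for $(i,\ell'_\theta)$ applies to every copy of $i$; note that $\ell'_\theta<j$. It produces a copy of $\ell'_\theta$, which is again a copy of $i$. Apply it $K+1$ times. Each round contains the tick $\ell'_\theta$, so $\theta$ ends with credit above $K$. No thread that is active throughout $i,\dots,\ell'_\theta$ loses credit. These include all threads active at $i-1$ and all threads active throughout $i,\dots,j$.

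If there is no such $\theta$, we do nothing. In both cases we now have a copy of $i$ in which every thread $\eta$ with $\ell_\eta\le i<b_\eta\le j$ has credit above $K$. This covers all threads with last step $i+1$. Lemma 4 yields a copy of $i+1$, and this copy satisfies the hypothesis for $(i+1,j)$. The induction hypothesis completes the path. ∎

The initial node of $G_K$ is a copy of position $0$, where no thread is active. Lemma 5 for $(0,m)$ proves Theorem 1. ∎

### C. Proofs of Theorems 2–4 and Proposition 4

*Proof of Theorem 2.* Proposition 1 gives (2)⇒(3), and (3)⇒(1) is trivial. For (1)⇒(2), suppose that $G_{K_0}$ has an accepting cycle, and let $K$ be arbitrary. Take a path of $G_{K_0}$ with more transitions into $F$ than $G_K$ has nodes. The path given by Theorem 1 has at least as many, so it repeats an accepting node of $G_K$. By Proposition 1, there is no $K$-bounded certificate. Every certificate is $K$-bounded for some $K$, so there is none at all.

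The claim on unreachability follows in the same way, since Theorem 1 preserves the last state. ∎

*Proof of Proposition 4.* Add clocks $z_i,z'_i$ for $1\le i\le m$ and a state $q_3$ to $A_0$. Read bit $i$ as $0$ if $z_i-z'_i=0$ and as $1$ if $z_i-z'_i>0$. Replace $e_3$ by the following $m+1$ transitions, each of which keeps the guard $x_2=1$ and the reset of $x_2$.

- For each $i$, a transition to $q_1$ tests that bit $i$ is $0$ and all lower bits are $1$. It resets $z'_i$ and both clocks of every lower bit.
- A transition to $q_3$ tests that all bits are $1$ and resets all new clocks.

Let $e_4$ start from $q_3$ instead of $q_1$, and let it reset all clocks.

The $k$-th round ends at time $k+\delta$, where $\delta$ is the initial delay. All new clocks are then at least $1$, so each round increments the counter. The state $q_3$ is reached after exactly $2^m$ rounds, with the zone $W_{2^m}$ and all new clocks zero. There $e_4$ is disabled. Hence the graph of exact zones is finite and acyclic, and numbering it as in Proposition 1 gives a certificate.

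For $K<2^m$, the argument for Proposition 2 applies at $q_3$, with the new clocks in the group of $x_0$. So $G_K$ has an accepting cycle, and there is no $K$-bounded certificate. ∎

*Proof of Theorem 3.* Let $A'$ be the product of $A$ with the deterministic automaton that tracks the type of the exact zone, starting from the type of $\{\mathbf 0\}$. Its guards and resets are those of $A$, and it has at most $|Q|\Theta$ states. For every $K$, the paths of $G_K(A')$ correspond bijectively to those of $G_K(A)$. A label is infeasible in $A$ iff it leads to a state of $A'$ with the empty type.

Suppose that $G_{K_1}(A)$ is not sound. Then $G_{K_1}(A')$ reaches a state with the empty type. The constant $K_0$ of $A'$ is at most $K_1$, so the graph for that constant reaches the same state. By Theorem 1, every $G_K(A')$ does. So no $G_K(A)$ is sound, and $A$ is not tameable by Proposition 1. The converse is immediate. ∎

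*Proof of Theorem 4.* Nodes of $G_{K_0}$ and $G_{K_1}$ are difference bound matrices of polynomial size, and successors can be computed in polynomial time. For certificates, guess a path to an accepting cycle of $G_{K_0}$.

For tameability, guess a path of $G_{K_1}$, maintain the exact zone along it, and check that this zone becomes empty. A shortest such path repeats no node of $G_{K_1}(A')$, so its length $k$ is at most exponential. The finite entries of the exact canonical matrix are weights of simple paths in the constraint graph on at most $k+1$ time stamps (see Appendix D). They are thus bounded by $kM$ in absolute value.

Both searches use polynomial space, so both problems are in PSPACE by Savitch's theorem. For fixed $n$ and unary constants, all these numbers are polynomially bounded. The searches then have polynomially many configurations.

For hardness, we use that reachability of a state $f$ in a diagonal-free automaton $B$ with two clocks and binary constants is PSPACE-complete [20]. Name its clocks $x_1,x_2$. Join $B$ to $A_0$ by an unguarded transition from $f$ to $q_0$ that resets all four clocks. Start in the initial state of $B$, and let $q_0$ be the only accepting state. The result is empty, since no run visits $q_0$ twice.

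If $f$ is reachable, then $(q_0,\{\mathbf 0\})$ is a node of every $G_K$. As for Proposition 2, there is no certificate and the automaton is not tameable. If $f$ is unreachable, then soundness for diagonal-free automata shows that $G_M$ never reaches $f$. So $G_M$ stays within $B$, is sound, and has no accepting node. As PSPACE is closed under complement, both problems are hard. ∎

### D. Proof of Theorem 5

Let $w=t_1\dots t_m$ be an infeasible sequence of consecutive transitions from $q_0$. We show that it labels no path of $G_{\rm oct}$.

*The constraint graph.* Take time stamps $\tau_0,\dots,\tau_m$. An edge $a\to b$ of weight $c$ stands for $\tau_b-\tau_a\prec c$. Step $j$ contributes the *order edge* $j\to j-1$, which is weak and has weight $0$. For each atom $x-y\prec c$ of $g_j$, it also contributes a *guard edge* $a\to b$ of weight $c$. Here $a=r_{j-1}(x)$ if $x\in X$ and $a=j$ if $x=x_0$, and $b$ is obtained from $y$ in the same way. The solutions of this system are the timings of runs along $w$, so there are none.

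A vertex is *live at $k$* if it equals $r_k(x)$ for some $x\in X_0$. At most $n+1$ vertices are live at $k$, and by construction:

> **(L)** If an edge of a step after $k$ has an endpoint $a\le k$, then $a$ is live at $k$.

By (F1) there is a negative simple cycle. Choose one, $\Gamma$, with the fewest guard edges. Let $c_k$ be the total weight of its edges from steps up to $k$. Then $c_0=0$ and $c_m\le0$. Put $h=2(n+1)M$, so that $E=3h+1$.

**Lemma 6.** *For all $j<k$ we have $c_k-c_j\le3h$.*

*Proof.* Suppose that $c_k-c_j>3h$. Say that an edge of $\Gamma$ *straddles* $i$ if its step is after $i$ and it has an endpoint at most $i$. Since $\Gamma$ is simple, (L) shows that at most $2(n+1)$ edges straddle a given $i$. Their absolute weights sum to at most $h$.

Call an edge of $\Gamma$ *left* if its step is at most $j$. Call it *middle* if its step is in $(j,k]$ and it does not straddle $j$. Call it *right* if its step is after $k$ and it does not straddle $k$. The middle edges have total weight above $2h$, so one of them is a guard edge. The left and right edges together have weight at most
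$$c_m-(c_k-c_j)+h<-2h .$$

We build two closed walks. For the first, map the vertices of $\Gamma$ by $\varphi(a)=\min(a,j)$. Keep the left edges, and drop the edges with both endpoints above $j$. Every remaining edge $a\to b$ straddles $j$, and we replace it by a walk from $\varphi(a)$ to $\varphi(b)$. If $\varphi(a)\ge\varphi(b)$, use order edges. Otherwise $\varphi(a)=a$, and we use the edge itself followed by order edges. Each replacement has weight at most $M$.

For the second walk, map the vertices by $\psi(a)=\max(a,k)$. Keep the right edges, and drop the edges of steps up to $k$. Every remaining edge $a\to b$ straddles $k$. If $\psi(a)\ge\psi(b)$, replace it by order edges. Otherwise $\psi(b)=b$, and we use order edges from $\psi(a)$ to $a$ followed by the edge itself. Again each replacement has weight at most $M$.

The two walks have total weight below $-2h+h+h=0$. So one of them contains a simple cycle of weight below zero. Its guard edges belong to $\Gamma$, and none of them is a middle edge. This contradicts the choice of $\Gamma$. ∎

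*Bounding the constants.* Put $b_0=0$ and
$$b_k=\max(b_{k-1}+c_k-c_{k-1},\,-E).$$
Then $b_k=c_k$, or $b_k=-E+c_k-c_j$ for some $j\le k$. By Lemma 6, $|b_k|\le E$, and $b_m=c_m$ or $b_m\le-1$.

Let $\sigma_k$ be the sum of the forms $\tau_b-\tau_a$ over the edges $a\to b$ of $\Gamma$ from steps up to $k$. Let $\prec_k$ be strict iff one of these edges is strict. The coefficients of $\sigma_k$ lie in $\{-1,0,1\}$ and sum to zero. A vertex with a non-zero coefficient has one edge of $\Gamma$ from a step up to $k$ and one from a later step. By (L), it is live at $k$.

Call a valuation $v$ *$k$-consistent* if $v(x)=v(y)$ whenever $r_k(x)=r_k(y)$. For such $v$, define $\sigma_k(v)$ by substituting $-v(x)$ for $\tau_{r_k(x)}$. Let $I_k$ be the set of $k$-consistent valuations with $\sigma_k(v)\prec_kb_k$. Choosing one member of $X_0$ for each live vertex shows that $I_k$ is defined by octahedral atoms with constants of absolute value at most $E$.

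We have $I_0=\{\mathbf 0\}$. Moreover $I_m=\emptyset$, because $\sigma_m=0$ and the inequality $0\prec_mb_m$ is false.

*The sets $I_k$ cover the path.* Let $v\in I_{k-1}$ and $v\to_{\delta,t_k}u$. Set $\tau_k=0$ and $\tau_{r_{k-1}(x)}=-v(x)-\delta$ for $x\in X_0$. This is well defined by consistency, and it satisfies all edges of step $k$. The coefficients of $\sigma_{k-1}$ sum to zero, so $\sigma_{k-1}(\tau)=\sigma_{k-1}(v)\prec_{k-1}b_{k-1}$. Adding the edges of $\Gamma$ from step $k$ gives
$$\sigma_k(\tau)\prec_kb_{k-1}+c_k-c_{k-1}\le b_k .$$
Since $u(x)=-\tau_{r_k(x)}$ for all $x\in X_0$, we get $u\in I_k$.

Thus $W\subseteq I_{k-1}$ implies $\alpha_{\rm oct}(\mathrm{Post}_{t_k}(W))\subseteq I_k$. A path of $G_{\rm oct}$ labelled $w$ would end in a non-empty subset of $I_m=\emptyset$. So $G_{\rm oct}$ is sound.

*Certificates.* An accepting cycle of $G_{\rm oct}$ gives an infinite sequence of transitions that visits $F$ infinitely often and has only feasible prefixes. By König's lemma on regions and (F3), some run follows this sequence. So if $A$ is empty, then $G_{\rm oct}$ has no accepting cycle, and numbering it as in Proposition 1 gives a certificate. Conversely, the soundness argument after Definition 1 does not depend on the sets being zones. ∎
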